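# The Many Instruments Problem under Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bias-adjustments for many instruments rely on knowing which observations are independent. We determine what can be learned about the causal effect without this knowledge. The model is Gaussian, with random first-stage coefficients and proportionally many instruments, possibly more than observations. The instruments have a separable covariance, and the dependence of instruments and errors across observations is restricted only by eigenvalue bounds. If the covariance $\Sigma$ between instruments is known and scaled to average variance one, the minimax rate for a bounded effect is $\min\{1,\|\Sigma-I\|_F^{-1}\}$. Correlation among the instruments thus takes the place of the sample size. When $\|\Sigma-I\|_F\to\infty$, a transposed Nagar estimator attains this rate and has valid standard errors. For $\Sigma=I$ we derive the sharp identified set. Consistent estimation is then possible if and only if the Stieltjes transform of the limiting dependence spectrum has an unbounded real part. If $\Sigma$ is unknown, dependence can make irrelevant instruments exactly imitate a strong first stage.

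## 1 Introduction

This paper studies instrumental variables (IV) estimation with many instruments when the observations are dependent and the researcher has no cluster labels, time order or map. We determine how accurately the causal effect can then be estimated, and when it is identified at all. The answers come from random matrix theory (RMT).

Two-stage least-squares is biased with many instruments because the first stage fits part of the endogenous error. The standard remedies remove this part by a trace correction (Nagar, 1959; Bekker, 1994) or by deleting own-observation terms (Angrist et al., 1999). Farbmacher, Groh, Mühlegger and Vollert (2024), henceforth FGMV, connect the trace correction to the Silverstein equation. They extend it to Ridge first stages and to more instruments than observations.

Their construction shows where identification comes from. Independent errors load equally on all eigenvectors of $ZZ'$, where $Z$ is the instrument matrix, while the signal favors those with large eigenvalues. The construction also points to a threat. If relatives or neighbors have similar instruments and similar errors, the errors favor the large eigenvalues too, even when they are independent of the instruments. We obtain three results on whether the two can still be separated.

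First, if the covariance $\Sigma$ between instruments is unknown, they cannot be separated in general. We construct an i.i.d. model with a strong first stage and a dependent model with irrelevant instruments. After averaging over their covariance parameters, the two generate exactly the same distribution of the data.

Second, if $\Sigma$ is known and scaled to average variance one, the effective sample size is
$$N=\|\Sigma-I\|_F^2 .$$
For standardized instruments this is the sum of their squared cross-correlations. When $N\to\infty$, a trace correction across instruments gives a $\sqrt N$-consistent estimator with a standard normal $t$-ratio. No estimator has a better worst-case rate, however small the fixed amount of dependence allowed. In particular, none is uniformly consistent when $N$ is bounded.

Third, for uncorrelated instruments we characterize identification completely in terms of the limiting spectrum $G$ of the dependence. If the Stieltjes transform of $G$ has an unbounded real part, a data-driven combination of Ridge smoothers is consistent. Otherwise the first-stage signal is equivalent to an explicit pattern of error dependence, and this yields the sharp identified set.

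We keep the proportional asymptotics, normal errors and random coefficients of FGMV. We add normality of the instruments and coefficients, and we replace random sampling by a separable covariance for the instruments and an unstructured covariance for the errors. Dependence is weak in the sense of bounded eigenvalues, as in Chamberlain and Rothschild (1983) and Onatski (2010). Our impossibility results use dense dependence. They do not apply if the dependence is known to be sparse or stationary.

The closest econometric work allows dependence within known clusters (Ligtenberg, 2023; Frandsen et al., 2025) or gives an RMT-based test that is robust to general dependence in the errors (Feng et al., 2025). The difficulty here is unknown dependence shared by errors and instruments. Mikusheva and Sun (2022) derive the consistency threshold for independent observations. In RMT, separable models are studied by Paul and Silverstein (2009) and, for Ridge prediction, by Atanasov et al. (2024).

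We borrow several ideas. Using correlation among regressors to separate signal from relatedness is the principle of LD score regression (Bulik-Sullivan et al., 2015). We add inference for the IV coefficient and a proof that the resulting rate cannot be improved. The ambiguity between row and column correlation appears in Dawid (1981) and Efron (2009). Our lower bounds rest on an integration by parts of the type in Haff (1979), and the function that describes the identified set is built from the conjugate variable of Voiculescu (1998).

## 2 Model and Ridge Estimation

We observe $y,x\in\mathbb R^n$ and $Z\in\mathbb R^{n\times k}$ with
$$y=\beta x+\varepsilon,\qquad x=Z\pi+\nu .$$
The reduced form is $Y=(y,x)=Z\pi a_\beta'+U$, where $a_\beta=(\beta,1)'$ and $U=(\varepsilon+\beta\nu,\nu)$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

**Assumption 1 (Errors).** The vector $\operatorname{vec}(\varepsilon,\nu)$ is centered normal and independent of $(Z,\pi)$. The norm of its $2n\times2n$ covariance matrix is bounded in $n$.

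**Assumption 2 (Instruments).**

a) $Z=T^{1/2}W\Sigma^{1/2}$, where $W$ has i.i.d. standard normal entries. The eigenvalues of the deterministic matrices $T$ and $\Sigma$ are bounded away from zero and infinity, and $\operatorname{tr}\Sigma=k$.

b) $n\to\infty$ and $k/n\to\gamma\in(0,\infty)$.

**Assumption 3 (Random Coefficients).** $\pi\sim\mathcal N(0,\alpha^2I_k/k)$ is independent of $Z$, and $\alpha^2>0$ is fixed.

The $n\times n$ matrix $T$ describes the dependence of the instruments across observations. It is unknown, as is the error covariance. Except in Theorem 4.2, $\Sigma$ is known. We put $R=\alpha^2a_\beta a_\beta'$, so that
$$\operatorname{vec}Y\mid Z\sim\mathcal N\big(0,\;R\otimes ZZ'/k+\operatorname{Var}(\operatorname{vec}U)\big).\tag{2.1}$$

For $\lambda>0$, the Ridge residual matrix is $M_\lambda=\lambda(ZZ'/n+\lambda I)^{-1}$. The bias-adjusted estimator of FGMV is
$$\widehat\beta_\lambda=\frac{x'S_\lambda y}{x'S_\lambda x},\qquad S_\lambda=\frac{\operatorname{tr}M_\lambda}{n}I-M_\lambda .$$

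## 3 Results from Random Matrix Theory

We collect four lemmas, all proved in Appendix A. Let $G_n$ be the spectral distribution of $T$, and let $\mu_n(f)=\mathrm E[U'f(T)U]/n$. A sequence of models satisfying Assumptions 1–3 with fixed $\beta$ has the *limit* $\theta=(\beta,\alpha^2,G,\Omega)$ if $G_n\to G$ weakly and
$$\mu_n(f)\to\int f(t)\,\Omega(t)\,dG(t)\quad\text{for all continuous }f .$$
Here $G$ has compact support in $(0,\infty)$, and $\Omega$ is a bounded function, defined $G$-a.e., with positive semidefinite $2\times2$ values. It is the error covariance along eigenvectors of $T$ with eigenvalue $t$. Every sequence has a subsequence with a limit.

First, we describe the Ridge statistics. Define
$$g_u(t)=\frac1{1+ut},\qquad \widehat u=\widehat u(\lambda)=\frac1n\operatorname{tr}\big(\Sigma(Z'Z/n+\lambda I)^{-1}\big),$$
and, for continuously differentiable $f$,
$$\Lambda_G(f)=\int tf(t)\,dG(t)+\frac1\gamma\iint st\,\frac{f(s)-f(t)}{s-t}\,dG(s)\,dG(t).$$
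The difference quotient equals $f'(t)$ when $s=t$. Part a) below is a standard deterministic equivalent.

**Lemma 3.1.** *Let Assumptions 1–3 hold with fixed $\beta$. The bounds in a) and b) are uniform for $\lambda$ in compact subsets of $(0,\infty)$.*

*a) For deterministic $B$ of bounded norm, $\mathrm E|\operatorname{tr}(BM_\lambda)-\operatorname{tr}(Bg_{\widehat u}(T))|=O(1)$.*

*b) $\mathrm E\|Y'M_\lambda Y/n-\mu_n(g_{\widehat u})-R\operatorname{tr}(M_\lambda ZZ')/(nk)\|=O(n^{-1/2})$.*

*c) If $\Sigma=I$ and $G_n\to G$, then $\widehat u\to_p u$ and $\operatorname{tr}(M_\lambda ZZ')/(nk)\to_p\Lambda_G(g_u)$. Here $u=u(\lambda)$ is continuous and strictly decreasing, and it is the positive solution of the Silverstein equation*
$$\lambda u+\int\frac{ut}{1+ut}\,dG(t)=\gamma .$$

For $\Sigma=I$ and a sequence with limit $\theta$, it follows that
$$Y'M_\lambda Y/n\to_p\int g_u\Omega\,dG+R\,\Lambda_G(g_u).\tag{3.1}$$

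Second, we determine when the signal term in (3.1) has the same form as the noise term. Let $m_G(z)=\int(t-z)^{-1}dG(t)$. We call $G$ *regular* if
$$\sup_{\operatorname{Im}z>0}|\operatorname{Re}m_G(z)|<\infty .$$

**Lemma 3.2.** *a) A regular $G$ has a density $\varrho\in L^2$, and $\|\varrho\|_2$ is bounded in terms of $\sup|\operatorname{Re}m_G|$ and an interval containing the support. The function $h(t)=\mathrm{p.v.}\int(t-s)^{-1}dG(s)$ is essentially bounded, and*
$$\Lambda_G(f)=\int f\xi_G\,dG,\qquad \xi_G(t)=\Big(1-\frac2\gamma\Big)t+\frac2\gamma t^2h(t).$$

*b) If $G$ is not regular, then $|\Lambda_G(f)|/\int f\,dG$ is unbounded over strictly positive $f\in C^1[0,\infty)$.*

Third, the functions $g_u$ span all the test functions we need.

**Lemma 3.3.** *If $u_1,u_2,\dots>0$ are distinct and have a positive limit, the span of the $g_{u_j}$ is dense in $C^1(J)$ for every compact interval $J\subset[0,\infty)$.*

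Fourth, we state the main tool. It shows that signal can be exchanged for error dependence in the whole distribution of the data. The *$V$-ensemble* is the law on symmetric $n\times n$ matrices with density proportional to $\exp(-n\operatorname{tr}V(T)/2)$. For a polynomial $\Omega(t)=\sum_rC_rt^r$ with symmetric $2\times2$ coefficients, write $\Omega(T)=\sum_rC_r\otimes T^r$.

**Lemma 3.4.** *Let $J\subset(0,\infty)$ be a compact interval on which $t^2V'(t)$ is a polynomial. Suppose that the spectrum of the $V$-ensemble lies in a fixed compact subset of the interior of $J$ with probability tending to one. Put*
$$\xi_n(t)=\Big(1-\frac{2(n+1)}k\Big)t+\frac nk\,t^2V'(t).$$
*Let $R_0,R_1$ be bounded sequences of positive semidefinite $2\times2$ matrices. Let $\Omega_0$ be a fixed polynomial and $\Omega_1=\Omega_0-(R_1-R_0)\xi_n$. Suppose that $\Omega_0,\Omega_1\succeq2cI$ on $J$ for large $n$, and fix $\delta\in(0,c]$.*

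*Then there exist a random $T$ with spectrum in $J$, whose law is within $o(1)$ of the $V$-ensemble in total variation, and an independent random polynomial $\eta$ with $\|\eta(t)\|\le\delta$ on $J$, with the following property. Given $(T,\eta)$, let $Z$ follow Assumption 2, and let*
$$\operatorname{vec}Y\mid Z,T,\eta\sim\mathcal N\big(0,\;R_i\otimes ZZ'/k+(\Omega_i+\eta)(T)\big),\qquad i=0,1 .$$
*The resulting laws $Q_0,Q_1$ of $(Y,Z)$ satisfy*
$$d_{TV}(Q_0,Q_1)\le C\|R_1-R_0\|_F\sqrt N+o(1),$$
*where $C$ depends only on $c$, $J$ and $\gamma$.*

## 4 Estimation under Unknown Dependence

### 4.1 Bias Approximation

The trace correction removes the average error covariance. It leaves the part that varies with the spectrum of $T$.

**Proposition 4.1.** *Under Assumptions 1–3, with $B=\mathrm E[\varepsilon\nu']$ and fixed $\lambda>0$,*
$$\frac{x'S_\lambda\varepsilon}n=\frac{\operatorname{tr}g_{\widehat u}(T)}n\,\frac{\operatorname{tr}B}n-\frac{\operatorname{tr}(g_{\widehat u}(T)B)}n+O_p(n^{-1/2}).$$
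*If $B=\rho T$ with fixed $\rho\ne0$ and $G_n$ has a nondegenerate limit, then $\widehat\beta_\lambda$ is inconsistent.*

*Proof.* See Appendix B.

Without knowledge of $\Sigma$, the data may not reveal the problem at all.

**Theorem 4.2.** *Let $k/n\to\gamma\in(0,\infty)$. Fix $\beta$, $\alpha^2>0$ and a positive definite $2\times2$ matrix $\Omega$. There are two Gaussian models with random covariance parameters that give exactly the same law of $(y,x,Z)$ for every $n$. Conditionally on these parameters:*

*(I) The observations follow the model of FGMV, with $T=I$, i.i.d. errors and effect $\beta$. The signal strength and the reduced-form error covariance converge in probability to $\alpha^2$ and $\Omega$.*

*(II) The observations are dependent, $\Sigma=I$, and $(y,x)$ is independent of $Z$.*

*In both models, the eigenvalues of $T$, $\Sigma$ and the error covariance lie in a fixed compact subset of $(0,\infty)$ with probability tending to one. This set depends on $(\beta,\alpha^2,\Omega,\gamma)$.*

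*Proof.* See Appendix B.

Any test of instrument relevance or of independence that uses only the data therefore rejects equally often in the two models.

### 4.2 Bias-Adjustment and Variance Estimation

Now let $\Sigma$ be known. We whiten the instruments and form one pair of summary statistics for each:
$$\widetilde Z=Z\Sigma^{-1/2},\qquad x_*=\widetilde Z'x/\sqrt k,\qquad y_*=\widetilde Z'y/\sqrt k .$$
Given $\varepsilon$, the entries of $y_*-\beta x_*$ are i.i.d., whatever the dependence across observations. So a trace correction works across instruments. The matrix $A=\Sigma-I$ has trace zero, and it retains signal because $\operatorname{tr}(A\Sigma)=N$. We define
$$\widehat\beta_*=\frac{x_*'Ay_*}{x_*'Ax_*},\qquad \widehat{\operatorname{Var}}(\widehat\beta_*)=\frac{\widehat e'\widehat e}k\,\frac{x_*'A^2\widetilde x}{(x_*'Ax_*)^2},$$
where $\widehat e=y_*-\widehat\beta_*x_*$ and $\widetilde x=x_*+\widehat e\,(\widehat e'x_*)/(\widehat e'\widehat e)$. This is the Bekker-type variance formula of FGMV, with instruments in the role of observations.

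Fix $\alpha^2$, a sequence $\Sigma$ as in Assumption 2, and $\tau>1$. Let $\mathcal P_n(\tau)$ be the set of models under Assumptions 1–3 in which $|\beta|\le1$ and all eigenvalues of $T$ and $\operatorname{Var}(\operatorname{vec}(\varepsilon,\nu))$ lie in $[1/\tau,\tau]$.

**Theorem 4.3.** *If $N\to\infty$, then along every sequence of models in $\mathcal P_n(\tau)$,*
$$\widehat\beta_*-\beta=O_p(N^{-1/2}),\qquad \frac{\widehat\beta_*-\beta}{\widehat{\operatorname{Var}}(\widehat\beta_*)^{1/2}}\to_d\mathcal N(0,1).$$

*Proof.* See Appendix C.

Neither $T$ nor the error covariance has to be estimated. In the design $\Sigma_{ij}=0.5^{|i-j|}$ used by FGMV, $N\sim2k/3$, so the rate is $\sqrt n$ for every $\gamma$.

### 4.3 The Optimal Rate

The estimator $\widehat\beta_*$ loses all its signal as $\Sigma$ approaches $I$. The next theorem shows that this cost cannot be avoided.

**Theorem 4.4.** *For every $\tau>1$ there is $c=c(\tau,\gamma,\alpha^2)>0$ such that, for all large $n$ and every estimator $\widetilde\beta$,*
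$$\sup_{P\in\mathcal P_n(\tau)}P\Big(|\widetilde\beta-\beta|\ge c\min\{1,N^{-1/2}\}\Big)\ge\frac13 .$$
*The estimator may use $\Sigma$, $\alpha^2$ and $\tau$.*

*Proof.* See Appendix D.

By Theorem 4.3 and a subsequence argument, $\widehat\beta_*$ truncated to $[-1,1]$ attains the rate $\min\{1,N^{-1/2}\}$, where we set it to zero if $N=0$. This is therefore the minimax rate. The lower bound holds for $\tau$ arbitrarily close to one.

The result also changes the role of Assumption 3, which becomes an identifying restriction.

**Corollary 4.4.1.** *Replace Assumption 3 in $\mathcal P_n(\tau)$ by the condition that $\pi$ is any fixed vector with $\alpha^2/2\le\pi'\Sigma\pi\le2\alpha^2$. Then no estimator is uniformly consistent, whatever $\Sigma$ is.*

*Proof.* See Appendix D.

## 5 Identification with Uncorrelated Instruments

Let $\Sigma=I$. Theorem 4.4 rules out consistency in the worst case over $T$. We now determine which spectra cause the failure and how much information remains.

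### 5.1 The Identified Set

Two limits $\theta,\theta'$ are *distinguishable* if some test has rejection probability tending to zero along every sequence with limit $\theta$, and to one along every sequence with limit $\theta'$.

They are *equivalent* if there are mixtures of models $Q_n,Q_n'$ with $d_{TV}(Q_n,Q_n')\to0$, such that every sequence of components of $Q_n$ has limit $\theta$ and every sequence of components of $Q_n'$ has limit $\theta'$. In that case no test has worst-case asymptotic power above its size.

**Theorem 5.1.** *Let Assumptions 1–3 hold with $\Sigma=I$. Two distinct limits $\theta$ and $\theta'$, with signal matrices $R$ and $R'$, are equivalent if $G=G'$, $G$ is regular, and*
$$\Omega+R\,\xi_G=\Omega'+R'\xi_G\qquad G\text{-a.e.}\tag{5.1}$$
*In every other case they are distinguishable, using $\operatorname{tr}M_\lambda$ and $Y'M_\lambda Y$ at a single $\lambda$.*

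*Proof.* See Appendix E.

Here primes on $\theta,G,\Omega,R$ label the second limit. The identified set consists of the effects of all limits equivalent to $\theta$. It is $\{\beta\}$ if $G$ is not regular. If $G$ is regular, it is
$$\big\{b:\ \Omega+(R-s\,a_ba_b')\,\xi_G\succeq0\ \ G\text{-a.e. for some }s>0\big\}.\tag{5.2}$$
This set contains an open interval around $\beta$ if $\Omega$ is uniformly positive definite. It is the whole line if $\Omega+R\xi_G$ is uniformly positive definite.

As an illustration, let $G$ be the semicircle law with mean one and small variance $\sigma^2$. Then $h(t)=(t-1)/(2\sigma^2)$ on the support, and the extreme values of $\xi_G$ are asymptotic to $\pm2/(\gamma\sigma)$ as $\sigma\downarrow0$. For $\beta=0$ and $\Omega=I$, the largest $|b|$ in (5.2) is therefore asymptotic to $\sigma/(2F)$, where $F=\alpha^2/\gamma$ is the population first-stage $F$-statistic.

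### 5.2 Choice of the Ridge Weights

When $G$ is not regular, Lemma 3.2 b) provides test functions that retain the signal and almost none of the noise. They can be found from the data. Let $\lambda_j=1+1/j$ for $1\le j\le\log n$, and put
$$S(w)=\sum_jw_jM_{\lambda_j},\qquad f_w=\sum_jw_j\,g_{\widehat u(\lambda_j)} .$$
Let $\widehat w$ minimize
$$\frac{\operatorname{tr}S(w)}n+n^{-1/4}\sum_j|w_j|\quad\text{subject to}\quad f_w\ge0\text{ on }[0,2\|Z\|^2/k],\quad|\operatorname{tr}(S(w)ZZ')|=nk .\tag{5.3}$$
Set $\widehat\beta_w=x'S(\widehat w)y/x'S(\widehat w)x$, with the value zero if this is undefined.

**Theorem 5.2.** *Consider all sequences satisfying Assumptions 1–3 with fixed $\beta$, $\Sigma=I$ and $G_n\to G$. If $G$ is not regular, $\widehat\beta_w\to_p\beta$ along each of them. If $G$ is regular, no estimator is consistent along all of them, even if $G$ is known.*

*Proof.* See Appendix F.

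The estimator does not use $G$. By Lemma 3.2 a), any $G$ with an atom is not regular. This covers unlabeled clusters of bounded size with finitely many covariance patterns.

Stationary instruments with a positive Lipschitz spectral density $\phi$ are also covered, even if the time order is lost. By Szegő's theorem, $G$ is the law of $\phi$ at a uniform frequency, and $m_G(x)\to-\infty$ as $x\downarrow\max\phi$. In both examples the errors need not share the structure of the instruments.

In contrast, $G$ is regular whenever it has a density that is Hölder continuous on $\mathbb R$, because the Hilbert transform is then bounded. The semicircle law, which arises from many small pairwise correlations, is an example.

## 6 Conclusion

With proportionally many instruments, independence between instruments and errors does not suffice to identify a causal effect. In the Gaussian separable model with known $\Sigma$, two features can restore identification under unknown dependence. Correlation among the instruments, together with random coefficients, gives the optimal rate $\|\Sigma-I\|_F^{-1}$. For uncorrelated instruments, consistency is possible exactly when the dependence spectrum is not regular. We have not determined the efficient constant in the first case or the rate in the second, and our positive results are proved only for Gaussian instruments.

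## Appendix A: Proof of Lemmas

Throughout the appendices we use $\mathrm E\|W\|^r=O(n^{r/2})$ and the Gaussian Poincaré inequality $\operatorname{Var}f(W)\le\mathrm E\|\nabla f(W)\|_F^2$.

### Proof of Lemma 3.1

a) Write $M=M_\lambda$, so that $\|M\|\le1$ and $\|MZ\|^2\le n\lambda$. The gradient of $\operatorname{tr}(BM)$ in $Z$ is $-M(B+B')MZ/(n\lambda)$, whose Frobenius norm is bounded. The same calculation applies to $n\widehat u$. Hence both have bounded variance.

We have $I-M=ZZ'M/(n\lambda)$ and $\operatorname{tr}\Sigma-\operatorname{tr}(\Sigma Z'MZ)/(n\lambda)=n\lambda\widehat u$. Gaussian integration by parts, with $\operatorname{Cov}(Z_{ij},Z_{i'j'})=T_{ii'}\Sigma_{jj'}$, therefore gives
$$I-\mathrm EM=T\,\mathrm E[\widehat uM]-(n\lambda)^{-2}\,T\,\mathrm E[MZ\Sigma Z'M].$$
The last term has norm $O(1/n)$. With $\bar u=\mathrm E\widehat u$, so does $\mathrm E[(\widehat u-\bar u)M]$. Thus $\|\mathrm EM-g_{\bar u}(T)\|=O(1/n)$. The two variance bounds and $\|g_{\bar u}(T)-g_{\widehat u}(T)\|\le\|T\||\widehat u-\bar u|$ prove a).

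b) By (2.1), each entry of $Y'MY$ has conditional variance at most $Cn(1+\|Z\|^2/k)^2$ given $Z$. Its conditional mean is an entry of $R\operatorname{tr}(MZZ')/k$ plus a term $\operatorname{tr}(BM)$, where $B$ is a block of $\operatorname{Var}(\operatorname{vec}U)$. Apply a).

c) Let $\widehat p=1-\operatorname{tr}M/n$. For $\Sigma=I$ we have the exact identities
$$\lambda\widehat u=k/n-\widehat p,\qquad \operatorname{tr}(MZZ')/(nk)=\lambda\widehat p\,n/k .$$
By a), $\widehat p=\int(1-g_{\widehat u})\,dG_n+o_p(1)$. The left side of the Silverstein equation increases continuously from $0$ to $\infty$ in $u$, and it increases in $\lambda$. This gives $\widehat u\to_pu$ and the properties of $u(\lambda)$.

Let $p=\int(1-g_u)\,dG=\gamma-\lambda u$. The difference quotient of $g_u$ is $-ug_u(s)g_u(t)$, so $\Lambda_G(g_u)=p/u-p^2/(\gamma u)=\lambda p/\gamma$. This is the limit of $\lambda\widehat p\,n/k$. ∎

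### Proof of Lemma 3.2

Write $m=m_G$ and $\Gamma_G(f)=\iint\frac{f(s)-f(t)}{s-t}\,dG(s)\,dG(t)$. Direct calculation gives
$$\Lambda_G(f)=\Big(1-\frac2\gamma\Big)\int tf\,dG+\frac1\gamma\Gamma_G(t^2f),\qquad \Gamma_G\Big(\frac1{t-z}\Big)=-m(z)^2.\tag{A.1}$$
Take imaginary parts in the second identity. For the positive function $f_z(t)=\operatorname{Im}(t-z)^{-1}$ we obtain
$$\Gamma_G(f_z)=-2\operatorname{Re}m(z)\int f_z\,dG.\tag{A.2}$$

a) For $v>0$, Cauchy's theorem gives $\int m(t+iv)^2dt=0$. So $\operatorname{Im}m(\cdot+iv)$ and $\operatorname{Re}m(\cdot+iv)$ have the same $L^2$ norm. The real part is bounded both by a constant and by the reciprocal distance to the support. Hence the Poisson integrals of $G$ are bounded in $L^2$, and $G$ has a density $\varrho$ with the stated bound.

By the $L^2$ theory of the Hilbert transform, $m(\cdot+iv)\to-h+i\pi\varrho$ in $L^2$ as $v\downarrow0$. In particular, $h$ is essentially bounded. Now let $v\downarrow0$ in Cauchy's formula
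$$m(z+iv)^2=\frac1\pi\int\frac{\operatorname{Im}[m(t+iv)^2]}{t-z}\,dt .$$
This yields $m(z)^2=-2\int h(t)(t-z)^{-1}dG(t)$. By (A.1), $\Gamma_G(f)=2\int fh\,dG$ for $f=(t-z)^{-1}$. Expansion at $z=\infty$ extends this to polynomials, and approximation extends it to $C^1$. The first identity in (A.1) finishes the proof.

b) Let the support lie in $(t_-,t_+)$ with $t_->0$. Take $f=f_z/t^2$ on $[t_-,\infty)$, with any positive $C^1$ extension to $[0,\infty)$. By (A.1) and (A.2),
$$\frac{|\Lambda_G(f)|}{\int f\,dG}\ge\frac{2t_-^2}\gamma|\operatorname{Re}m(z)|-\Big|1-\frac2\gamma\Big|t_+ .$$
The right side is unbounded in $z$. ∎

### Proof of Lemma 3.3

Suppose a continuous linear functional $\ell$ on $C^1(J)$ vanishes at every $g_{u_j}$. The map $u\mapsto\ell(g_u)$ is analytic on a neighborhood of $[0,\infty)$, so it vanishes identically. Its derivatives at zero show that $\ell$ vanishes on all polynomials. Hence $\ell=0$. ∎

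### Proof of Lemma 3.4

*Step 1: the random parameters.* Choose a smooth function $0\le\chi\le1$ that is supported in the interior of $J$ and equals one on the compact set in the hypothesis. Give $T$ the density
$$p(T)\propto\exp(-n\operatorname{tr}V(T)/2)\,\det\chi(T)^2 .$$
This density is $C^1$ with compact support. The mean of $\det\chi(T)^2$ under the $V$-ensemble tends to one. Hence $p$ is within $o(1)$ of that ensemble, and
$$\mathrm E_p\|(\chi'/\chi)(T)\|_F^2\le(1+o(1))\,n\sup|\chi'|^2.\tag{A.3}$$

Let $d$ bound the degrees of $\Omega_0$ and $\xi_n$. Let $\eta(t)=\sum_{r=0}^d\eta_rt^r$, where the symmetric coefficients have a fixed smooth joint density $\psi$. Choose its support so small that $\|\eta(t)\|\le\delta$ on $J$.

*Step 2: interpolation.* Put $D=R_1-R_0$, $R_s=R_0+sD$ and $\Omega_s=\Omega_0-sD\xi_n$ for $s\in[0,1]$. We may replace $Z$ in the data by $\widetilde Z=Z\Sigma^{-1/2}$. Let $\ell_T$ be the density of $\widetilde Z$ given $T$, and let $K=\widetilde Z\widetilde Z'/k$.

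Let $\varphi_s$ be the centered normal density with covariance $R_s\otimes ZZ'/k+(\Omega_s+\eta)(T)$, which is at least $cI$. For symmetric $H$, let $\dot\varphi_s[H]$ be its derivative when the covariance moves in the direction $D\otimes H$. The variance formula for the normal score gives
$$\int|\dot\varphi_s[H]|\,dY\le\|D\|_F\|H\|_F/c.\tag{A.4}$$
The data have density $q_s=\iint\varphi_s\ell_T\,p\,\psi\,dT\,d\eta$. With $A=\Sigma-I$,
$$\partial_s\varphi_s=\dot\varphi_s[\widetilde ZA\widetilde Z'/k]+\dot\varphi_s[K-\xi_n(T)].\tag{A.5}$$
Since $\mathrm E\|\widetilde ZA\widetilde Z'/k\|_F\le\sqrt N\,\mathrm E\|\widetilde Z\|^2/k$, the first term contributes at most $C\|D\|_F\sqrt N$ to $\|\partial_sq_s\|_1$. It remains to show that the second contributes $o(1)$, uniformly in $s$.

*Step 3: integration by parts in $T$.* Fix $\widetilde Z$, $\eta$ and $\omega\in\mathbb R^{n\times2}$. Write $\Omega_s+\eta=\sum_rC_rt^r$ and $H_r=\omega'T^r\omega$. The Fourier transform of $\varphi_s$ at $\omega$ is
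$$f=\exp\Big(-\frac1{2k}\operatorname{tr}(R_s\omega'ZZ'\omega)-\frac12\sum_r\operatorname{tr}(C_rH_r)\Big).$$
With $B=\omega D\omega'$, the transform of $\dot\varphi_s[H]$ is $-\frac12f\operatorname{tr}(HB)$.

Let $X$ denote differentiation along the vector field $T\mapsto TBT$ on symmetric matrices. This field has divergence $(n+1)\operatorname{tr}(TB)$. Where $p>0$,
$$X\log\ell_T=\frac k2\operatorname{tr}\big((K-T)B\big),\qquad X\log p=\operatorname{tr}\Big(T^2\Big[2\frac{\chi'}\chi-\frac n2V'\Big](T)\,B\Big).$$
The divergence theorem gives $\int\{X(p\ell_Tf)+(n+1)\operatorname{tr}(TB)\,p\ell_Tf\}\,dT=0$. Multiplying by $2/k$ and rearranging, we obtain
$$\int p\ell_T\,f\operatorname{tr}\big((K-\xi_n(T))B\big)\,dT=-\frac2k\int p\ell_T\Big\{2f\operatorname{tr}\Big(T^2\frac{\chi'}\chi(T)B\Big)+Xf\Big\}\,dT.\tag{A.6}$$

*Step 4: integration by parts in $\eta$.* Since $XH_r=\sum_{i=1}^rH_iDH_{r+1-i}$,
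$$Xf=-\frac f2\sum_{r=1}^d\sum_{i=1}^r\operatorname{tr}(C_rH_iDH_{r+1-i}).$$
Up to a constant factor, multiplying $f$ by an entry of $H_i$ is the same as differentiating it in the corresponding entry of $\eta_i$. Hence $Xf=Lf$ for a second-order differential operator $L$ in $\eta$. The coefficients of $L$ are affine in $\eta$, with constants bounded uniformly in $n$ and $s$. They do not involve $T$, $\widetilde Z$ or $\omega$.

Inverting the Fourier transform in (A.6) gives
$$\int p\ell_T\,\dot\varphi_s[K-\xi_n(T)]\,dT=\frac1k\int p\ell_T\Big\{L\varphi_s-4\dot\varphi_s\Big[T^2\frac{\chi'}\chi(T)\Big]\Big\}\,dT .$$
Integrate against $\psi$ and take the $L^1$ norm in $(\widetilde Z,Y)$. Let $L^*$ be the adjoint of $L$. Since $\int\psi\,L\varphi_s\,d\eta=\int\varphi_s\,L^*\psi\,d\eta$, the first term contributes at most $\|L^*\psi\|_1/k=O(1/k)$. By (A.3) and (A.4), the second contributes $O(\sqrt n/k)$. Integrating (A.5) over $s$ proves the lemma. ∎

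## Appendix B: Proof of Proposition 4.1 and Theorem 4.2

*Proposition 4.1.* Given $Z$, the form $x'S_\lambda\varepsilon$ has mean $\operatorname{tr}(S_\lambda B)$ and variance $O_p(n)$. Lemma 3.1 a) gives the expansion. For $B=\rho T$, its leading term is
$$\frac{\rho\widehat u}2\iint(s-t)^2g_{\widehat u}(s)g_{\widehat u}(t)\,dG_n(s)\,dG_n(t).$$
With probability tending to one, $\widehat u$ lies in a fixed compact subset of $(0,\infty)$, so this term is bounded away from zero. The denominator $x'S_\lambda x/n$ is $O_p(1)$. ∎

*Theorem 4.2.* Choose $\delta>0$ such that $\Omega_0=\Omega-\delta\alpha^2a_\beta a_\beta'$ is positive definite, and let $d=\lceil\delta k\rceil$.

In model (I), let $\Sigma^{-1}$ be Wishart with $d+k$ degrees of freedom and scale $I_k/d$. Independently, let $\alpha_n^2=\alpha^2(d+k)/\chi^2_{d+k+1}$. Use $T=I$, signal strength $\alpha_n^2$, and i.i.d. reduced-form errors with covariance $\Omega_0+(d/k)\alpha_n^2a_\beta a_\beta'$. These parameters converge as claimed.

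In model (II), let $T^{-1}$ be Wishart with $d+n$ degrees of freedom and scale $I_n/d$. Given $T$, draw the columns of $Z$ and a further vector $\zeta$ independently from $\mathcal N(0,T)$. Set
$$Y=\alpha\sqrt{(d+k)/k}\;\zeta a_\beta'+U_0,$$
where $U_0$ is independent of the rest and has i.i.d. $\mathcal N(0,\Omega_0)$ rows.

Integrating out the Wishart matrix, the density of $Z$ is proportional to $\det(dI_k+Z'Z)^{-(d+n+k)/2}$ in (I) and to $\det(dI_n+ZZ')^{-(d+n+k)/2}$ in (II). These two functions are proportional to each other.

In (II), the same integration shows that $\zeta$ given $Z$ has density proportional to
$$\big(1+\zeta'(dI+ZZ')^{-1}\zeta\big)^{-(d+k+1+n)/2}.$$
This is the law of an $\mathcal N(0,dI+ZZ')$ vector divided by the square root of an independent $\chi^2_{d+k+1}$ variable. In both models, therefore, $\operatorname{vec}Y$ given $Z$ is the mixture over $\alpha_n^2$ of
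$$\mathcal N\big(0,\;\alpha_n^2a_\beta a_\beta'\otimes(dI+ZZ')/k+\Omega_0\otimes I\big).$$

Both Wishart matrices have a ratio of dimension to degrees of freedom that converges to a number below one. The eigenvalue claim follows from the Bai–Yin theorem (Bai and Silverstein, 2010, Chapter 5). ∎

## Appendix C: Proof of Theorem 4.3

Note that $\|A\|=O(1)$ and $N=O(n)$. We write $\asymp_p$ when a ratio and its reciprocal are both $O_p(1)$.

*Step 1: the denominator.* Given $Z$, we have $x\sim\mathcal N(0,\Phi)$ with $\Phi=\alpha^2ZZ'/k+\operatorname{Var}(\nu)$. Here $\Phi\succeq I/\tau$ and $\|\Phi\|=O_p(1)$. For $j=1,2$, the matrix $S_j=\widetilde ZA^j\widetilde Z'/k$ has Frobenius norm $O_p(\sqrt N)$. Thus
$$x_*'A^jx_*=\operatorname{tr}(S_j\Phi)+O_p(\sqrt N).$$
For deterministic $B$ of bounded norm, $\operatorname{tr}(S_jB)$ is a quadratic form in $W$ with mean $\operatorname{tr}(A^j)\operatorname{tr}(TB)/k$ and variance $O(N/n)$. It follows that $\operatorname{tr}(S_1\operatorname{Var}(\nu))=O_p(1)$. Since $S_2\succeq0$, it also follows that
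$$\|Ax_*\|^2\asymp_pN.\tag{C.1}$$

With $Q=W'TW/k$, the remaining trace is $\operatorname{tr}(S_1ZZ')/k=\operatorname{tr}(AQ\Sigma Q)$. The normal fourth-moment formula gives
$$k^2\,\mathrm E[Q\Sigma Q]=\big((\operatorname{tr}T)^2+\operatorname{tr}T^2\big)\Sigma+(\operatorname{tr}T^2)(\operatorname{tr}\Sigma)I .$$
Since $\operatorname{tr}A=0$ and $\operatorname{tr}(A\Sigma)=N$, this trace has mean $(\operatorname{tr}T/k)^2N+O(1)$. Its gradient in $W$ is $2TW(\Sigma QA+AQ\Sigma)/k$, so its variance is $O(N/n)$. Therefore
$$x_*'Ax_*=\alpha^2(\operatorname{tr}T/k)^2N+O_p(\sqrt N).\tag{C.2}$$

*Step 2: the numerator.* Define
$$\sigma^2=\varepsilon'T\varepsilon/k,\qquad e=T^{1/2}\varepsilon/\|T^{1/2}\varepsilon\|,\qquad g=W'e,\qquad W_0=(I-ee')W .$$
Then $\sigma\asymp_p1$ and $y_*-\beta x_*=\sigma g$. The vector $g\sim\mathcal N(0,I_k)$ is independent of the $\sigma$-field $\mathcal F$ generated by $(\varepsilon,\nu,\pi,W_0)$.

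Put $\widetilde\pi=\Sigma^{1/2}\pi$ and $x_0=T^{1/2}W_0\widetilde\pi+\nu$. Substituting $W=W_0+eg'$ gives
$$x_*=q+cg+(g'\widetilde\pi)r,\qquad q=\frac{W_0'T^{1/2}x_0}{\sqrt k},\quad c=\frac{e'T^{1/2}x_0}{\sqrt k},\quad r=\frac{W'Te}{\sqrt k}.$$
Here $q$ and $c$ are $\mathcal F$-measurable, $\|q\|=O_p(\sqrt k)$, and $c$, $g'\widetilde\pi$ and $\|r\|$ are $O_p(1)$. The vector $r$ is the sum of an $\mathcal F$-measurable vector of norm $O_p(1)$ and $(e'Te/\sqrt k)g$. Hence $r'Ag=O_p(1)$, and
$$x_*'A(y_*-\beta x_*)=\sigma\,(q'Ag+c\,g'Ag)+O_p(1).\tag{C.3}$$
Given $\mathcal F$, the term in parentheses on the right has mean zero and variance $v^2=\|Aq\|^2+2c^2N$.

We have $\|Ag\|^2=N+O_p(\sqrt N)$. By (C.1), $\|Aq\|=O_p(\sqrt N)$, and so $q'A^2g=O_p(\sqrt N)$. Consequently,
$$\|Ax_*\|^2=\|Aq\|^2+c^2N+O_p(\sqrt N),\qquad x_*'A^2g=cN+O_p(\sqrt N).\tag{C.4}$$
Together with (C.1), this gives $v^2\asymp_pN$. For $j\ge3$, the $j$th conditional cumulant of $q'Ag+c\,g'Ag$ is at most $C_j(|c|\|A\|)^{j-2}v^2$ in absolute value, which is $o_p(v^j)$. So (C.3), divided by $\sigma v$, is asymptotically standard normal. With (C.2), this proves the rate.

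*Step 3: the variance estimator.* We have $\widehat e=\sigma g-(\widehat\beta_*-\beta)x_*$, $\|x_*\|=O_p(\sqrt k)$ and $g'x_*/k=c+o_p(1)$. Hence
$$\widehat e'\widehat e/k=\sigma^2+o_p(1),\qquad \widehat e'x_*/\widehat e'\widehat e=c/\sigma+o_p(1).$$
By (C.4), $x_*'A^2\widehat e=\sigma cN+o_p(N)$, and so $x_*'A^2\widetilde x=v^2+o_p(N)$. The numerator of the variance estimator is therefore $\sigma^2v^2(1+o_p(1))$. ∎

## Appendix D: Proof of Theorem 4.4 and Corollary 4.4.1

Choose $\sigma>0$ with $J=[1-4\sigma,1+4\sigma]\subset[1/\tau,\tau]$, and let $V(t)=(t-1)^2/(2\sigma^2)$. The $V$-ensemble is a shifted Gaussian orthogonal ensemble. Its extreme eigenvalues converge to $1\pm2\sigma$ (Bai and Silverstein, 2010, Chapter 5).

Apply Lemma 3.4 with $c=1/4$, $\Omega_0=I$, $R_0=\alpha^2a_0a_0'$ and $R_1=\alpha^2a_ba_b'$, where $b=c_1\min\{1,N^{-1/2}\}$. We have $\|R_1-R_0\|_F=O(b)$, and $\xi_n$ is bounded on $J$. Hence the eigenvalues of both reduced-form error covariances are within $O(b+\delta)$ of one. The same holds for the structural errors.

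For small $c_1$ and $\delta$, the lemma therefore applies, and $Q_0,Q_1$ are mixtures of models in $\mathcal P_n(\tau)$ with effects $0$ and $b$. Decreasing $c_1$ if necessary, we have $d_{TV}(Q_0,Q_1)\le1/3$ for large $n$. Every estimator then satisfies
$$Q_0(|\widetilde\beta|\ge b/2)+Q_1(|\widetilde\beta-b|\ge b/2)\ge2/3,$$
which proves the theorem.

For the corollary, apply this construction with $N=0$ to the whitened instruments $\widetilde Z$. Their coefficient vector is $\widetilde\pi=\Sigma^{1/2}\pi$, which we draw from $\mathcal N(0,\alpha^2I/k)$. Since $\pi'\Sigma\pi=\|\widetilde\pi\|^2\to_p\alpha^2$, conditioning on the stated restriction changes each mixture by $o(1)$. ∎

## Appendix E: Proof of Theorem 5.1

### Distinguishable limits

Suppose that the probability limits of $\operatorname{tr}M_\lambda/n$ and $Y'M_\lambda Y/n$ agree under $\theta$ and $\theta'$ for every $\lambda>0$. Since $\lambda\widehat u=k/n-1+\operatorname{tr}M_\lambda/n$, both limits give the same $u(\lambda)$. Thus $\int g_u\,dG=\int g_u\,dG'$ for an interval of $u$, and Lemma 3.3 gives $G=G'$.

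By (3.1) and Lemma 3.3,
$$(R'-R)\,\Lambda_G(f)=\int f\,(\Omega-\Omega')\,dG\qquad\text{for all }f\in C^1 .$$
If $R=R'$, this forces $\theta=\theta'$, which is excluded. Hence $|\Lambda_G(f)|\le C\int|f|\,dG$. By Lemma 3.2, $G$ is regular and (5.1) holds. In every other case, one of the probability limits differs at some $\lambda$, and this gives the required test.

### Equivalent limits

We use the following result (Anderson et al., 2010, Theorem 2.6.1 and Lemma 2.6.2). Let $V$ be continuous with $V(t)/\log|t|\to\infty$ as $|t|\to\infty$. Then the functional
$$\mathcal E_V(\mu)=\int V\,d\mu-\iint\log|s-t|\,d\mu(s)\,d\mu(t)$$
is lower semicontinuous on probability measures and has a unique minimizer. The spectral distribution of the $V$-ensemble converges to this minimizer in probability.

Let $G$ be regular, assume (5.1), and put $D=R'-R$. Choose compact intervals $J_0\subset J_1\subset J\subset(0,\infty)$, each in the interior of the next, with $\operatorname{supp}G\subset J_0$.

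*Step 1: a potential for $G$.* The function $2\int\log|t+iv-s|\,dG(s)$ has $t$-derivative $-2\operatorname{Re}m_G(t+iv)$. Letting $v\downarrow0$, we see that $V_0(t)=2\int\log|t-s|\,dG(s)$ is Lipschitz with derivative $2h$. Put
$$V(t)=V_0(t)+\kappa\operatorname{dist}(t,J_0)^2,$$
where $\kappa$ is fixed in Step 3. For $\mu$ with $\mathcal E_V(\mu)<\infty$,
$$\mathcal E_V(\mu)-\mathcal E_V(G)=\int(V-V_0)\,d\mu-\iint\log|s-t|\,d(\mu-G)(s)\,d(\mu-G)(t).$$
This is nonnegative, because signed measures of mass zero have nonnegative logarithmic energy. So $G$ minimizes $\mathcal E_V$.

*Step 2: polynomial approximation.* Let $\xi(t)=(1-2/\gamma)t+t^2V'(t)/\gamma$. This function is bounded on $J$ and equals $\xi_G$ a.e. on $J_0$. Where the density of $G$ vanishes, redefine $\Omega$ as a large multiple of the identity. By (5.1), $(\Omega(t),\xi(t))$ then lies, for Lebesgue-a.e. $t\in J$, in a compact convex subset of
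$$\{(O,z):\ O\succeq0,\ O-zD\succeq0\}.$$

Let $(\Omega^{(j)},\xi^{(j)})$ be the Bernstein–Kantorovich polynomials of this pair on $J$. Their values are convex combinations of local averages, so they lie in the same compact set. They converge to $(\Omega,\xi)$ in $L^2(J)$.

Define $V_j$ on $J$ by $\xi^{(j)}(t)=(1-2/\gamma)t+t^2V_j'(t)/\gamma$, with $V_j=V$ at the left endpoint. Extend it continuously so that $V_j-V$ is constant on each side of $J$. Then $\sup_{\mathbb R}|V_j-V|\to0$, and the $V_j'$ are uniformly bounded on $J$. We consider only $j$ with $\sup|V_j-V|\le1$.

*Step 3: no outlying eigenvalues.* In the $V_j$-ensemble, the density of one eigenvalue given the others is proportional to $|P(t)|e^{-nV_j(t)/2}$, where $P$ is a polynomial of degree $n-1$. Expanding $P$ in the Legendre polynomials of $J_0$ gives
$$|P(t)|\le\big(C_0(1+|t|)\big)^n\int_{J_0}|P(s)|\,ds ,$$
where $C_0$ depends only on $J_0$. For $t\notin J_1$,
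$$V_j(t)-\max_{J_0}V_j\ge c_1\kappa(1+|t|)^2-C_1(1+|t|),$$
with $c_1,C_1>0$ independent of $\kappa$ and $j$. For a large fixed $\kappa$, the conditional density is therefore at most $e^{-n(1+|t|)}$ outside $J_1$. By a union bound, all eigenvalues lie in $J_1$ with probability tending to one.

*Step 4: convergence of the limits.* The minimizer $G^{(j)}$ of $\mathcal E_{V_j}$ is supported in $J_1$ by Step 3. It satisfies $\mathcal E_V(G^{(j)})\le\mathcal E_V(G)+2\sup|V_j-V|$. Compactness, lower semicontinuity and uniqueness give $G^{(j)}\to G$ weakly.

Push $G^{(j)}$ forward by $t\mapsto t+\epsilon f_z(t)$ and differentiate $\mathcal E_{V_j}$ at $\epsilon=0$. This gives $\Gamma_{G^{(j)}}(f_z)=\int V_j'f_z\,dG^{(j)}$. By (A.2), $|\operatorname{Re}m_{G^{(j)}}|\le\sup_J|V_j'|/2$.

By Lemma 3.2 a), the densities of the $G^{(j)}$ are thus bounded in $L^2$. So they converge weakly in $L^2$ to the density of $G$. Combined with the strong convergence in Step 2, this gives, for continuous $f$,
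$$\int f\,\Omega^{(j)}dG^{(j)}\to\int f\,\Omega\,dG,\qquad\int f\,(\Omega^{(j)}-D\xi^{(j)})\,dG^{(j)}\to\int f\,\Omega'\,dG.\tag{E.1}$$

*Step 5: the mixtures.* For fixed $j$, apply Lemma 3.4 with $V_j$, $R_0=R$, $R_1=R'$, $\Omega_0=\Omega^{(j)}+3I/j$ and $c=\delta=1/j$. The hypotheses hold by Steps 2 and 3, since $\xi_n\to\xi^{(j)}$ uniformly on $J$. Because $N=0$, the two mixtures have total variation distance tending to zero as $n\to\infty$.

Under both mixing laws, $G_n\to G^{(j)}$ in probability. Moreover, $\mu_n(f)$ is within $4\sup_J|f|/j+o_p(1)$ of the corresponding left side in (E.1).

Now let $j=j(n)\to\infty$ slowly enough. The total variation distance still tends to zero, the spectrum of $T$ stays in $J$, and the error covariances stay bounded. In a metric for weak convergence, $(G_n,\mu_n)$ converges in probability to $(G,\Omega\,dG)$ under the first mixing law and to $(G,\Omega'dG)$ under the second. Condition each mixing law on a slowly shrinking neighborhood of its limit. This changes the mixtures by $o(1)$ and makes every sequence of components converge as required. ∎

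## Appendix F: Proof of Theorem 5.2

Suppose first that $G$ is regular, and take $\Omega=I$. For $b\neq\beta$ close to $\beta$, the function $\Omega'=I+(R-\alpha^2a_ba_b')\xi_G$ is bounded and positive definite. By Theorem 5.1 the two limits are equivalent. A consistent estimator would distinguish them, so none exists.

Now suppose that $G$ is not regular. Let $\Delta_n$ be the maximum over $j\le\log n$ of
$$\Big|\frac{\operatorname{tr}M_{\lambda_j}}n-\int g_{\widehat u(\lambda_j)}dG_n\Big|+\Big\|\frac{Y'M_{\lambda_j}Y}n-\mu_n(g_{\widehat u(\lambda_j)})-R\,\frac{\operatorname{tr}(M_{\lambda_j}ZZ')}{nk}\Big\| .$$
By Lemma 3.1, $\Delta_n=O_p(n^{-1/2}\log n)$. If $e$ is a leading unit eigenvector of $T$, then $\|Z'e\|^2/\|T\|\sim\chi^2_k$. Hence, for some constant $\bar t$, with probability tending to one,
$$\|T\|\le2\|Z\|^2/k\le\bar t\qquad\text{and}\qquad2\Delta_n\le n^{-1/4}.$$
We work on this event.

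Let $\mathcal L(w)$ be the objective in (5.3), and let $C\ge1$ bound $\|\operatorname{Var}(\operatorname{vec}U)\|$. For feasible $w$, the function $f_w$ is nonnegative on the spectrum of $T$. This has two consequences. First, $\mathcal L(w)\ge n^{-1/4}\sum_j|w_j|/2$, so a minimizer exists on the closed, nonempty feasible set. Second, $\|\mu_n(f_w)\|\le C\int f_w\,dG_n$. With $\varsigma=\operatorname{tr}(S(w)ZZ')/(nk)\in\{-1,1\}$, we obtain
$$\|Y'S(w)Y/n-\varsigma R\|\le C\,\frac{\operatorname{tr}S(w)}n+(C+1)\Delta_n\sum_j|w_j|\le C\mathcal L(w).\tag{F.1}$$

Fix $\epsilon>0$. By Lemmas 3.2 b) and 3.3, there is a finite combination $f=\sum_jw_jg_{u(\lambda_j)}$ that is strictly positive on $[0,\bar t]$, with $|\Lambda_G(f)|=1$ and $\int f\,dG<\epsilon$. By Lemma 3.1 c), these weights, rescaled by a factor $1+o_p(1)$, are feasible with probability tending to one. Their objective value converges to $\int f\,dG$.

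Since $\epsilon$ is arbitrary, $\mathcal L(\widehat w)\to_p0$. By (F.1), $\widehat\beta_w\to_pR_{12}/R_{22}=\beta$. ∎
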